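\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\Up}{\Upsilon}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{\Large\bf Long time error estimates for the continuous model of the inertial corrected primal-dual proximal splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luo (arXiv:2405.14098) formally derived a continuous model of Valkonen's inertial corrected primal-dual proximal splitting (IC-PDPS) and proved a Lyapunov estimate for it. He conjectured that the method with step size $\alpha$ stays within $O(\alpha)$ of the model for all time. We show that the conjecture holds for all $C^2$ problems with given convexity constants if and only if both constants are positive. In that case the error even decays exponentially. When a constant vanishes, the estimate can fail for the auxiliary variables. We prove that it still holds for the primal-dual iterates on every quadratic problem in Hilbert space and on nondegenerate nonlinear problems. Counterexamples show that smoothness and uniqueness of the saddle point give no rate at all, and that a resonance can destroy the estimate when only one objective is strongly convex.
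\end{abstract}

\section{Introduction}
Consider the saddle-point problem
\begin{equation}\label{eq:minmax}
\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=G(x)+\dual{Kx,y}-F^*(y)
\end{equation}
on real Hilbert spaces, with $K$ bounded and linear. Throughout, $G$ and $F^*$ are $C^2$ with Hessians bounded on bounded sets. The functions $G-\frac\gamma2\nm{\cdot}^2$ and $F^*-\frac\rho2\nm{\cdot}^2$ are convex for given $\gamma,\rho\ge0$, and a saddle point $\widehat u=(\widehat x,\widehat y)$ exists. For $u=(x,y)\in U:=X\times Y$ put
\[
H(u)=\begin{pmatrix}\nabla G(x)+K^*y\\ \nabla F^*(y)-Kx\end{pmatrix},\quad
D=\begin{pmatrix}\gamma I&0\\0&\rho I\end{pmatrix},\quad
J=\begin{pmatrix}0&K^*\\-K&0\end{pmatrix},\quad \Gamma=D+J.
\]

IC-PDPS is due to Valkonen \cite{Val}. We use the difference form of Luo \cite[Sections 4 and 5]{Luo}. Given $\alpha>0$ and positive $(\Phi_0,\Psi_0,\Theta_0)=(\phi_0,\psi_0,\theta_0)$, define
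\begin{equation}\label{eq:para}
\begin{gathered}
h_i=\alpha\sqrt{\Phi_i\Psi_i},\qquad \lambda_i=h_i/\Theta_i,\\
\Phi_{i+1}=\Phi_i+2\gamma h_i,\quad \Psi_{i+1}=\Psi_i+2\rho h_i,\quad \Theta_{i+1}=\Theta_i+h_{i+1}.
\end{gathered}
\end{equation}
The iterates $u^i=(x^i,y^i)$ and the auxiliary variables $z^i=(\zeta^i,\eta^i)$ satisfy
\begin{equation}\label{eq:scheme}
\left\{\begin{aligned}
x^{i+1}-x^i&=\lambda_i(\zeta^{i+1}-x^i),\qquad y^{i+1}-y^i=\lambda_{i+1}(\eta^{i+1}-y^i),\\
\Phi_i(\zeta^{i+1}-\zeta^i)&=h_i\big[\gamma(x^{i+1}-\zeta^{i+1})-\nabla G(x^{i+1})-K^*\eta^i\big],\\
\Psi_{i+1}(\eta^{i+1}-\eta^i)&=h_{i+1}\big[\rho(y^{i+1}-\eta^{i+1})-\nabla F^*(y^{i+1})+K\zeta^{i+1}\big]\\
&\qquad+h_iK(\zeta^{i+1}-\zeta^i).
\end{aligned}\right.
\end{equation}
Each step consists of two proximal calculations. With the parameter $\theta\ge\theta_0$ as the independent variable, the model of \cite{Luo} is
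\begin{equation}\label{eq:ode}
\theta u'=z-u,\qquad \Up z'=\Gamma(u-z)-H(u),\qquad (u,z)(\theta_0)=(u^0,z^0),
\end{equation}
where $\Up=\diag(\phi I,\psi I)$, $\phi=\phi_0+2\gamma(\theta-\theta_0)$ and $\psi=\psi_0+2\rho(\theta-\theta_0)$. The {\it rescaled} and {\it intrinsic} IC-PDPS ODEs are \eqref{eq:ode} written in the respective times
\[
t(\theta)=\ln\frac{\theta}{\theta_0},\qquad s(\theta)=\int_{\theta_0}^\theta\frac{\dd\vartheta}{m(\vartheta)},\qquad\text{where } m:=\sqrt{\phi\psi}.
\]
The $i$th iterate is assigned the time $t_i=\sum_{j<i}\lambda_j$ in the first model and $s_i=i\alpha$ in the second.

\subsection{Literature review}
Since the work of Su, Boyd and Cand\`es \cite{SBC}, accelerated methods have often been studied through differential equations. The flow \eqref{eq:ode} has a Bregman analogue \cite{Luo2}. For $\gamma=\rho=0$ it is, up to scaling, the critically damped system for which He and Fang \cite{HF} prove trajectory convergence in finite dimensions; see Jang and Ryu \cite{JR} for the uncoupled case. These results concern the distance to a solution. For the distance between a momentum method and its model, the framework of Wang and Luo \cite[Proposition 2.1 and Remark 3.1]{WL} gives bounds on $[0,T]$ with constants exponential in $T$.

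Error bounds on unbounded intervals are classical near exponentially stable equilibria \cite{SH,Vis}. Orvieto and Lucchi \cite{OL} use hyperbolicity to obtain shadowing results for gradient descent and heavy ball, allowing a change of initial data. In the other direction, Nesterov's method is polynomially stable on quadratics \cite{CJY} but can amplify perturbations exponentially on smooth convex functions \cite{AK}.

\subsection{Motivation}
The main result of \cite{Luo} has two parts. The model \eqref{eq:ode} is identified by a formal Taylor expansion, and the Lyapunov function \eqref{eq:E} below is shown to be nonincreasing. The first part is local in time, so it does not tell us whether the trajectory studied in the second part remains close to the algorithm.

Define $\theta_i^*$ either by $s(\theta_i^*)=s_i$ or by $t(\theta_i^*)=t_i$. {\it All our theorems hold for both choices.} Set
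\[
E_u^i=\nm{u^i-u(\theta_i^*)},\qquad E_z^i=\nm{z^i-z(\theta_i^*)}.
\]
The {\it long time error estimate conjecture} \cite[Section 6]{Luo} asserts that
\begin{equation}\label{eq:conj}
E_u^i+E_z^i\le C\alpha\quad\text{with $C$ independent of $i$ and $\alpha$.}
\end{equation}
We know of no earlier resolution. The main difficulty is the case $\gamma\rho=0$, where the model need not be asymptotically stable even if the saddle point is unique.

\subsection{Notation}
The problem, the initial data and $\phi_0,\psi_0,\theta_0$ are fixed, and $\alpha\in(0,\alpha_0]$ with $\alpha_0$ sufficiently small. Constants in $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ are independent of $\alpha$, $i$ and $\theta$. We write $\nm w_M^2=\dual{Mw,w}$ and $\Delta a^i=a^i-a^{i-1}$. We speak of the {\it convex}, {\it mixed} or {\it strongly convex} case when none, one or both of $\gamma,\rho$ are positive.

Translate the variables so that $\widehat u=0$. The shifted gap of \cite{Luo} is
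\[
g(u)=\mathcal L(x,\widehat y)-\mathcal L(\widehat x,y)-\tfrac12\nm u_D^2=g_1(x)+g_2(y),
\]
where $g_1,g_2$ are convex, nonnegative and zero at the origin. We have $H=\nabla g+\Gamma$. The operator $A:=\nabla^2g(0)\ge0$ is block diagonal, so it commutes with $\Up$. The Lyapunov function of \cite{Luo} is
\begin{equation}\label{eq:E}
\mathcal E=\theta g(u)+\tfrac12\nm z_\Up^2.
\end{equation}

\subsection{Main contribution}
\subsubsection{Resolution of the conjecture}
The estimate \eqref{eq:conj} holds for all problems with constants $\gamma,\rho$ if and only if $\gamma\rho>0$ (Theorems \ref{thm:strong} and \ref{thm:false}). In that case,
\[
E_u^i+E_z^i\le C_\kappa\,\alpha\,{\rm e}^{-\kappa s_i}\qquad\text{for every }\kappa<\sqrt{\gamma\rho}.
\]
Thus the error gains a factor $\alpha$ and keeps essentially the decay rate ${\rm e}^{-\sqrt{\gamma\rho}\,s}$ that \eqref{eq:E} gives for the trajectory.

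\subsubsection{The estimate that remains true when $\gamma\rho=0$}
We consider two hypotheses. ``Quadratic'' includes affine, and ``invertible'' means boundedly invertible.
\begin{itemize}
\item[(Q)] $G$ and $F^*$ are quadratic.
\item[(N)] $H'(\widehat u)$ is invertible and $\nm{H'(u)-H'(\widehat u)}=O(\nm{u-\widehat u})$ near $\widehat u$. In the mixed case, moreover, the objective whose constant is zero is quadratic or has an invertible Hessian at the saddle point.
\end{itemize}
For example, (N) covers finite-dimensional $C^3$ programs with linearly independent affine constraints that satisfy the second-order sufficient condition. Under either hypothesis we prove (Theorem \ref{thm:main})
\[
E_u^i\le C\alpha,\qquad E_z^i\le C\min\{1,\alpha(1+s_i)\},
\]
and both bounds are sharp. Under (Q) no spectral gap or uniqueness is needed.

For a finite-dimensional problem with a unique saddle point, $\sup_iE_u^i$ always tends to zero with $\alpha$. It can do so arbitrarily slowly, even for $C^\infty$ objectives (Theorem \ref{thm:slow}). The additional clause of (N) for the mixed case cannot be omitted either (Theorem \ref{thm:res}).

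\subsection{Organization}
Section \ref{sec:time} rewrites the scheme and collects a priori bounds. Section \ref{sec:lyap} applies a Lyapunov function to the error, and Section \ref{sec:dual} sharpens the result by duality. The counterexamples are in Section \ref{sec:sharp}, followed by open questions in Section \ref{sec:con}. The proofs of three lemmas are deferred to the appendices.

\section{The Scheme and the Model in a Common Time}\label{sec:time}
\subsection{The parameters}
Let $\mu=\min\{\phi,\psi\}$. Each of $\phi,\psi$ is constant or comparable to $\theta$, and $\Up^{-1/2}J\Up^{-1/2}=J/m$. Hence
\begin{equation}\label{eq:weights}
m\lesssim\sqrt{\theta\mu}\lesssim\theta,\qquad \nm{Dw}_{\Up^{-1}}\lesssim\frac{\nm w_\Up}{\theta},\qquad \nm{\Gamma w}_{\Up^{-1}}\lesssim\frac{\nm w_\Up}{m}.
\end{equation}
In the convex, mixed and strongly convex cases, $m$ is comparable to $1$, $\sqrt\theta$ and $\theta$ respectively. In the last case $m=2\sqrt{\gamma\rho}\,\theta+O(1)$. Therefore
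\begin{equation}\label{eq:s}
1+s\asymp\theta/m\quad\text{if }\gamma\rho=0,\qquad \sqrt\theta\asymp{\rm e}^{\sqrt{\gamma\rho}\,s}\quad\text{if }\gamma\rho>0.
\end{equation}

Put $I_i=(\Theta_{i-1},\Theta_i]$ and $\Up_i=\diag(\Phi_iI,\Psi_iI)$. By \eqref{eq:para}, the lengths $h_i=|I_i|$ are nondecreasing, and for $i\ge1$
\begin{equation}\label{eq:shift}
\Up_i=\Up(\Theta_{i-1}+h_0)=\Up(\Theta_{i-1})+2h_0D,\qquad h_i=\alpha\,m(\Theta_{i-1}+h_0).
\end{equation}
Thus $\lambda_i\lesssim\alpha$. The functions $\theta,\phi,\psi,m$ vary by a factor $1+O(\lambda_i)$ on $I_i\cup I_{i+1}$, and $h_{i+1}/h_i=1+O(\lambda_i)$. In estimates we may therefore evaluate these weights anywhere in the relevant cells. Since $\lambda_j^2\asymp\alpha\int_{I_j}m\theta^{-2}\dd\theta$,
\begin{equation}\label{eq:lam2}
\sum_{j\le i}\lambda_j^2\lesssim\alpha\quad\text{if }\gamma\rho=0,\qquad \sum_{j\le i}\lambda_j^2\lesssim\alpha(1+s_i)\quad\text{if }\gamma\rho>0.
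\end{equation}

\subsection{A staggered formulation}
The model \eqref{eq:ode} reads
\begin{equation}\label{eq:ode2}
(\theta u)'=z,\qquad \Up z'+\Gamma z+\nabla g(u)=0.
\end{equation}
For $i\ge0$ define
\[
v^i=(x^{i+1},y^i),\qquad \xi^i=(\zeta^{i+1},\eta^i),\qquad k^i=\big(0,\,h_iK(\zeta^{i+1}-\zeta^i)\big).
\]
Pair the primal equations of \eqref{eq:scheme} at index $i$ with the dual equations at index $i-1$. This gives, for $i\ge1$,
\begin{equation}\label{eq:stag}
\Theta_{i-1}\Delta v^i=h_i(\xi^i-v^i),\qquad \Up_i\Delta\xi^i+h_i\big[\Gamma\xi^i+\nabla g(v^i)\big]=-\Delta k^i.
\end{equation}
So IC-PDPS is a fully implicit Euler scheme for \eqref{eq:ode2}, perturbed by a telescoping term.

The next lemma follows from the Lyapunov arguments of \cite{Luo,Val} when the dissipation is retained. It and Lemma \ref{lem:clock} are proved in Appendix \ref{app:A}.

\begin{lem}\label{lem:apriori}
The solution of \eqref{eq:ode2} is global, and
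\begin{gather*}
\nm u_\Up+\nm z_\Up+\theta g(u)+\sqrt\theta\nm{H(u)}+\int_{\theta_0}^\infty\nm{\nabla g(u)}^2\dd\theta\lesssim1,\\
\nm{v^i}_\Up+\nm{\xi^i}_\Up+\Theta_ig(v^i)+\sqrt{\Theta_i}\nm{H(v^i)}\lesssim1,\\
\sum_{i\ge1}\Big(h_i\nm{\nabla g(v^i)}^2+\nm{\Delta\xi^i}_\Up^2+\alpha^{-2}\nm{k^i}_{\Up^{-1}}^2\Big)\lesssim1,\\
\sqrt\theta\nm{u'}+\nm{z'}_\Up\lesssim\frac1m,\qquad \sqrt{\Theta_i}\nm{\Delta v^i}+\nm{\Delta\xi^i}_\Up\lesssim\alpha,\qquad \nm{k^i}_{\Up^{-1}}\lesssim\alpha^2.
\end{gather*}
Also $\nm{v^0-u^0}+\nm{\xi^0-z^0}\lesssim\alpha$. In the convex case, $\int_{\theta_0}^\infty\nm{Ju}^2\dd\theta+\sum_ih_i\nm{Jv^i}^2\lesssim1$.
\end{lem}

\begin{lem}\label{lem:clock}
We have $|s(\Theta_i)-s_i|+|s(\theta_i^*)-s_i|\lesssim\alpha(1+s_i)$. If $\gamma\rho=0$, then
\[
E_u^i=\nm{v^i-u(\Theta_i)}+O(\alpha),\qquad E_z^i=\nm{\xi^i-z(\Theta_i)}+O(\alpha(1+s_i)).
\]
If $\gamma\rho>0$ and $0\le\kappa<\sqrt{\gamma\rho}$, the same identities hold with remainders $O(\alpha{\rm e}^{-\kappa s_i})$ for $\alpha\le\alpha_0(\kappa)$.
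\end{lem}

\section{Lyapunov Analysis of the Error}\label{sec:lyap}
\subsection{The nonlinear remainder}
Let $\widetilde v$ be either the piecewise linear interpolant of the points $(\Theta_i,v^i)$ or the function equal to $v^i$ on $I_i$. Then
\begin{equation}\label{eq:R}
\nabla g(\widetilde v)-\nabla g(u)=(A+R)(\widetilde v-u),\qquad R(\theta):=\int_0^1\nabla^2g\big(u+\tau(\widetilde v-u)\big)\dd\tau-A.
\end{equation}

\begin{lem}\label{lem:R}
Let $\beta=\nm{\Up^{-1/2}R}$, which is bounded. If $\gamma\rho>0$, then $\theta\beta^2\to0$ as $\theta\to\infty$, uniformly in $\alpha$. If $\gamma\rho=0$ and {\rm(N)} holds, then $\int_{\theta_0}^\infty\beta^2\dd\theta\lesssim1$.
\end{lem}
\begin{proof}
If $\gamma\rho>0$, then $\mu\asymp\theta$ and $\nm u+\nm{\widetilde v}\lesssim\theta^{-1/2}$. Continuity of $\nabla^2g$ gives the first claim.

For the second, we first show that if $B$ is bounded and $A+B$ is invertible, then
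\begin{equation}\label{eq:eb}
\nm w\lesssim\nm{\nabla g(w)}+\nm{Bw}\quad\text{on bounded sets.}
\end{equation}
By differentiability this holds on some ball $\nm w\le r$. For $\nm w>r$ apply it to $\tau w$ with $\tau=r/\nm w$. By \eqref{eq:coco} and convexity,
\[
\nm{\nabla g(\tau w)}^2\lesssim g(\tau w)\le g(w)\le\nm{\nabla g(w)}\nm w.
\]
So the right side of \eqref{eq:eb} is bounded away from zero, which proves \eqref{eq:eb}.

Under (N), each diagonal block of $R$ is bounded by a constant times the norms of the corresponding components of $u$ and $\widetilde v$. In the convex case, \eqref{eq:eb} with $B=J$ and Lemma \ref{lem:apriori} bound $u$ and $\widetilde v$ in $L^2$. In the mixed case, the block with positive constant contributes $O(1/\theta)$ to $\beta$. The other block vanishes if its objective is quadratic. Otherwise it is bounded in $L^2$ by Lemma \ref{lem:apriori} and \eqref{eq:eb}, applied to that component with $B=0$.
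\end{proof}

\subsection{The error estimate}
Let $\widetilde v,\widetilde\xi$ be the piecewise linear interpolants, and put
\[
w=\theta(\widetilde v-u),\qquad d=\widetilde\xi-z,\qquad \mathcal F^2=\theta^{-1}\nm w_A^2+\nm d_\Up^2.
\]
Thus $\mathcal F^2/2$ is the function \eqref{eq:E} of the linearized problem, evaluated at the error.

\begin{thm}\label{thm:lyap}
Under {\rm(Q)}, $\mathcal F\lesssim\alpha(1+s)$. If $\gamma\rho=0$ and {\rm(N)} holds, then
\begin{equation}\label{eq:fwd}
\sqrt\theta\nm{\widetilde v-u}+\nm{\widetilde\xi-z}_\Up\lesssim\alpha(1+s).
\end{equation}
If $\gamma\rho>0$, the left side of \eqref{eq:fwd} is at most $C_\epsilon\alpha\theta^\epsilon$ for every $\epsilon>0$.
\end{thm}
\begin{proof}
Subtracting \eqref{eq:ode2} from \eqref{eq:stag} gives
\begin{equation}\label{eq:err}
w'=d+r_1,\qquad \Up d'+\Gamma d+(A+R)w/\theta=r_2,
\end{equation}
with initial values $O(\alpha)$. On $I_i$ the residuals are
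\begin{align*}
r_1&=(\theta-\Theta_{i-1})\Delta v^i/h_i+(\widetilde v-v^i)-(\widetilde\xi-\xi^i),\\
r_2&=(\Up-\Up_i)\Delta\xi^i/h_i+\Gamma(\widetilde\xi-\xi^i)+\nabla g(\widetilde v)-\nabla g(v^i)-\Delta k^i/h_i.
\end{align*}
Lemma \ref{lem:apriori}, \eqref{eq:weights} and \eqref{eq:shift} yield $\nm{r_1}/\sqrt\theta+\nm{r_2}_{\Up^{-1}}\lesssim\alpha/m$. Since $\Up'=2D=\Gamma+\Gamma^*$,
\[
(\mathcal F^2)'=-\theta^{-2}\nm w_A^2+2\dual{Aw,r_1}/\theta+2\dual{d,r_2-Rw/\theta}.
\]
Hence, almost everywhere,
\begin{equation}\label{eq:F}
\mathcal F'\le C\alpha/m+\beta\nm w/\theta.
\end{equation}
Under (Q) we have $\beta=0$, and the first claim follows.

In the other cases $A+\Gamma^*=H'(0)^*$ is invertible; for $\gamma\rho>0$ this follows from coercivity. As $A$ itself may be singular, we introduce $c=\Gamma^*w-\Up d$. Then
\[
c'=(A+R)w/\theta+\Gamma^*r_1-r_2,\qquad (A+\Gamma^*)w=Aw+\Up d+c.
\]
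For $\delta\in(0,1)$ let $\mathcal N=\mathcal F+\delta\nm c/\sqrt\theta$. The second identity gives $\nm w\lesssim\sqrt\theta\,\mathcal N/\delta$. The first, together with \eqref{eq:F} and $\nm R\lesssim\sqrt\theta\beta$, gives
\[
\mathcal N'\le\frac{C\alpha}m+\Big(\frac{C\delta}\theta+\frac{C\beta}{\delta\sqrt\theta}\Big)\mathcal N\le\frac{C\alpha}m+\Big(\frac\epsilon{2\theta}+C_\epsilon\beta^2\Big)\mathcal N,
\]
once $\delta$ is chosen small in terms of $\epsilon$. By Lemma \ref{lem:R}, $C_\epsilon\int_\vartheta^\theta\beta^2\le C_\epsilon'+\frac\epsilon2\ln(\theta/\vartheta)$. Gronwall's inequality yields
\[
\mathcal N(\theta)\le C_\epsilon''\,\alpha\,\theta^\epsilon\Big(1+\int_{\theta_0}^\theta\frac{\dd\vartheta}{\vartheta^\epsilon m(\vartheta)}\Big).
\]
If $\gamma\rho>0$, the integral is bounded. If $\gamma\rho=0$, take $\epsilon=1/4$ to get $\mathcal N\lesssim\alpha\theta/m\asymp\alpha(1+s)$.
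\end{proof}

\begin{thm}\label{thm:strong}
Let $\gamma\rho>0$ and $0\le\kappa<\sqrt{\gamma\rho}$. There are $C,\alpha_0>0$ such that
\[
E_u^i+E_z^i\le C\alpha\,{\rm e}^{-\kappa s_i}\qquad\text{for all }i\ge0,\ 0<\alpha\le\alpha_0.
\]
\end{thm}
\begin{proof}
Theorem \ref{thm:lyap} bounds $\nm{v^i-u(\Theta_i)}+\nm{\xi^i-z(\Theta_i)}$ by $C_\epsilon\alpha\Theta_i^{\epsilon-1/2}$. Apply \eqref{eq:s} and Lemma \ref{lem:clock}, with $\epsilon$ and $\alpha_0$ small.
\end{proof}

\begin{rem}\rm
The endpoint $\kappa=\sqrt{\gamma\rho}$ fails in the intrinsic time. For $K=0$, $G=F^*=\frac12|\cdot|^2$, $\gamma=\rho=1$ and $\phi_0=\psi_0$, we have $\zeta^i=(1+\alpha)^{-i}\zeta^0$, while the model gives ${\rm e}^{-i\alpha}\zeta^0$.
\end{rem}

\section{The Uniform Estimate of the Iterates}\label{sec:dual}
\begin{thm}\label{thm:main}
Let $\gamma\rho=0$ and assume {\rm(Q)} or {\rm(N)}. There are $C,\alpha_0>0$ such that, for all $i\ge0$ and $0<\alpha\le\alpha_0$,
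\[
E_u^i\le C\alpha,\qquad E_z^i\le C\min\{1,\alpha(1+s_i)\}.
\]
Under {\rm(Q)}, $C$ and $\alpha_0$ depend only on $\gamma,\rho,\phi_0,\psi_0,\theta_0$ and on upper bounds for $\nm K$, $\nm A$ and $\nm{u^0-\widehat u}+\nm{z^0-\widehat u}$.
\end{thm}

The bound on $E_z^i$ follows from Theorem \ref{thm:lyap} and Lemmas \ref{lem:apriori} and \ref{lem:clock}. In the mixed case under (N), so does the bound on $E_u^i$, because $1+s\asymp\sqrt\theta$.

For the remaining cases we use an adjoint problem, a standard tool of a posteriori error analysis \cite{EEHJ}. Fix $N\ge1$, $T=\Theta_N$ and a unit vector $e\in U$. By Lemma \ref{lem:clock} it suffices to prove
\begin{equation}\label{eq:goal}
|T\dual{e,v^N-u(T)}|\lesssim\alpha T.
\end{equation}

\subsection{An error representation}
Now let $\widetilde v,\widetilde\xi$ equal $v^i,\xi^i$ on $I_i$ and $v^0,\xi^0$ at $\theta_0$, and define $R$ by \eqref{eq:R}. On $[\theta_0,T]$ solve
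\begin{equation}\label{eq:adj}
\Up p'+\Gamma p=-\pi,\qquad \theta\pi'=(A+R)p,\qquad p(T)=0,\quad\pi(T)=e.
\end{equation}
Put $\Lambda=\theta\dual{\pi,\widetilde v-u}+\dual{\Up p,\widetilde\xi-z}$. Since $(\Up p)'=\Gamma^*p-\pi$ and $A+R$ is self-adjoint, in the interior of $I_i$ we have
\[
\Lambda'=\dual{\pi,v^i-\xi^i}+\dual{p,\Gamma\xi^i+\nabla g(v^i)}.
\]
Let $\bar p_i,\bar\pi_i$ be the means over $I_i$. By \eqref{eq:stag}, the integral of $\Lambda'$ over $I_i$ is
\[
-\Theta_{i-1}\dual{\bar\pi_i,\Delta v^i}-\dual{\bar p_i,\Up_i\Delta\xi^i+\Delta k^i}.
\]
Adding the jumps at $\Theta_{i-1}$ and using \eqref{eq:shift}, we obtain
\begin{equation}\label{eq:rep}
T\dual{e,v^N-u(T)}=\Lambda(\theta_0)+\sum_{i=1}^N\dual{a_i,\Delta\xi^i}+\sum_{i=1}^N\dual{b_i,\Delta v^i}-\sum_{i=1}^N\dual{\bar p_i,\Delta\widetilde k^i},
\end{equation}
where $\widetilde k^i=k^i+2h_0D\xi^i$ and
\begin{equation}\label{eq:ab}
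\begin{aligned}
a_i&=\Up(\Theta_{i-1})\big(p(\Theta_{i-1})-\bar p_i\big)=-h_i\Up(\Theta_{i-1})\int_0^1(1-\tau)p'(\Theta_{i-1}+\tau h_i)\dd\tau,\\
b_i&=\Theta_{i-1}\big(\pi(\Theta_{i-1})-\bar\pi_i\big)=-h_i\Theta_{i-1}\int_0^1(1-\tau)\pi'(\Theta_{i-1}+\tau h_i)\dd\tau.
\end{aligned}
\end{equation}

\subsection{The convex case}
Here $\Up$ is constant and $\Gamma=J$, so $\Up p''+Jp'+(A+R)p/\theta=0$. The function $\mathcal P=(\theta\nm{p'}_\Up^2+\nm p_A^2)^{1/2}$ satisfies $\mathcal P(T)\lesssim\sqrt T$ and
\[
(\mathcal P^2)'=\nm{p'}_\Up^2-2\dual{Rp,p'},\qquad\text{so}\qquad -\mathcal P'\le C\nm R\nm p/\sqrt\theta.
\]
Under (Q) this gives $\mathcal P\lesssim\sqrt T$, and also $\theta\nm{\pi'}=\nm{Ap}\lesssim\mathcal P$.

Under (N), the identity $(A+J)p=Ap-\Up p'-\pi$ gives $\nm p\lesssim\mathcal P+\nm\pi$. For a small fixed $\delta>0$, the function $\mathcal M=\mathcal P+\delta\nm\pi$ therefore satisfies
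\[
-\mathcal M'\le\Big(\frac{C\delta}\theta+\frac{C\nm R}{\delta\sqrt\theta}\Big)\mathcal M\le\Big(\frac1{4\theta}+C'\nm R^2\Big)\mathcal M.
\]
Lemma \ref{lem:R} gives $\mathcal M\lesssim\sqrt T(T/\theta)^{1/4}$, and $\theta\nm{\pi'}\lesssim\nm p\lesssim\mathcal M$.

Under either hypothesis $\nm{p'}+\sqrt\theta\nm{\pi'}\lesssim(T/\theta)^{3/4}$, whence
\[
\int_{\theta_0}^T\big(\nm{p'}+\sqrt\theta\nm{\pi'}\big)\dd\theta\lesssim T,\qquad \nm p+\nm\pi\lesssim T.
\]
By Lemma \ref{lem:apriori} and \eqref{eq:ab}, the first three terms on the right of \eqref{eq:rep} are $O(\alpha T)$. After summation by parts, the last is at most $C\sup_i\nm{k^i}\,(\sup\nm p+\int\nm{p'})\lesssim\alpha^2T$. This proves \eqref{eq:goal}.

\subsection{The mixed quadratic case}
Here $R=0$ and $m\asymp\sqrt\theta$. Termwise estimation of \eqref{eq:rep} would lose a logarithm, so we bound second derivatives of the adjoint and sum by parts.

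Put $q=A^{1/2}\int_\theta^Tp(\vartheta)\vartheta^{-1}\dd\vartheta$, so that $\pi=e-A^{1/2}q$. Let $V=(\Up^{1/2}p,\sqrt\theta\,q)$, and denote ${\rm d}/{\rm d}s=m\,{\rm d}/{\rm d}\theta$ by a dot. Then \eqref{eq:adj} becomes $\dot V=BV-(f,0)$ with $V(T)=0$, where
\[
B=\begin{pmatrix}-J&S\\-S&\frac m{2\theta}I\end{pmatrix},\qquad S=\diag\big(\sqrt{\psi/\theta}\,I,\sqrt{\phi/\theta}\,I\big)A^{1/2},\qquad f=\big(\sqrt\psi\,e_x,\sqrt\phi\,e_y\big).
\]
One of $\phi,\psi$ is constant and the other is affine, so
\[
\nm B\lesssim1,\quad\nm{\dot B}\lesssim\theta^{-1},\quad\nm{\ddot B}\lesssim\theta^{-3/2},\qquad\nm f\lesssim\sqrt\theta,\quad\nm{\dot f}\lesssim1,\quad\ddot f=0.
\]
Since $S=S^*$, we have $B+B^*\ge0$. Every solution of $\dot W=BW+r$ thus obeys $\nm{W(\theta)}\le\nm{W(T)}+\int_\theta^T\nm r\,m^{-1}\dd\vartheta$. We apply this to $V$, $\dot V$ and $\ddot V$ in turn. The last two have terminal values $O(\sqrt T)$. We get $\nm V\lesssim T$ and
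\begin{align*}
\nm{\dot V}&\lesssim\sqrt T+\int_\theta^T(T/\vartheta+1)\vartheta^{-1/2}\dd\vartheta\lesssim T/\sqrt\theta,\\
\nm{\ddot V}&\lesssim\sqrt T+\int_\theta^TT\vartheta^{-2}\dd\vartheta\lesssim\sqrt T+T/\theta.
\end{align*}
In the original variables these bounds read
\begin{equation}\label{eq:pq}
\begin{gathered}
\nm p_\Up+\sqrt\theta\nm q\lesssim T,\qquad\nm{p'}_\Up+\sqrt\theta\nm{q'}\lesssim T/\theta,\\
\nm{p''}_\Up+\sqrt\theta\nm{q''}\lesssim\sqrt T/\theta+T/\theta^2.
\end{gathered}
\end{equation}
In particular $|\Lambda(\theta_0)|\lesssim\alpha T$.

By \eqref{eq:ab}, $\nm{a_i}_{\Up^{-1}}\lesssim\lambda_iT\lesssim\alpha T$. The prefactors in \eqref{eq:ab} change by a factor $1+O(\lambda_i)$ from $i$ to $i+1$. Hence
\[
\sum_{i=1}^{N-1}\nm{a_{i+1}-a_i}_{\Up^{-1}}\lesssim\sum_{i=1}^{N-1}h_i^2\Big(\frac{\sqrt T}{\Theta_i}+\frac T{\Theta_i^2}\Big)\lesssim\alpha\int_{\theta_0}^T\Big(\frac{\sqrt T}{\sqrt\theta}+\frac T{\theta^{3/2}}\Big)\dd\theta\lesssim\alpha T.
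\]
As $\nm{\xi^i}_\Up\lesssim1$, summation by parts shows that the first sum in \eqref{eq:rep} is $O(\alpha T)$. For the second sum, write $\pi'=-A^{1/2}q'$ and move $A^{1/2}$ onto $v^i$. The same argument then applies with $(\theta,q,A^{1/2}v^i)$ in place of $(\Up,p,\xi^i)$, because $\Theta_i\nm{v^i}_A^2=2\Theta_ig(v^i)\lesssim1$.

Finally, $\nm{\widetilde k^i}_{\Up^{-1}}\lesssim\nm{k^i}_{\Up^{-1}}+\alpha/\Theta_i$ and $\nm{\bar p_{i+1}-\bar p_i}_\Up\lesssim\lambda_iT$. Summation by parts bounds the last sum by a constant times
\[
\alpha T+T\Big(\sum_i\lambda_i^2\Big)^{1/2}\Big(\sum_i\nm{k^i}_{\Up^{-1}}^2\Big)^{1/2}+\alpha T\sum_i\frac{h_i}{\Theta_i^2}\lesssim\alpha T,
\]
where we used \eqref{eq:lam2} and Lemma \ref{lem:apriori}. This proves \eqref{eq:goal}. Under (Q), only the quantities listed in Theorem \ref{thm:main} have entered the constants, so its proof is complete.\qed

\section{Sharpness}\label{sec:sharp}
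\subsection{Failure of the conjecture}
\begin{thm}\label{thm:false}
Let $\gamma\rho=0$, $X=Y=\R$, $\mathcal L(x,y)=\frac\gamma2x^2+xy-\frac\rho2y^2$ and $z^0\ne0$. There is $c>0$ such that $\limsup_{i\to\infty}E_z^i\ge c$ for every sufficiently small $\alpha$.
\end{thm}
\begin{proof}
Here $g=0$. By Lemma \ref{lem:apriori}, $\nm{\Delta\xi^i}_\Up$ and $\nm{k^i}_{\Up^{-1}}$ tend to zero. So \eqref{eq:stag} gives $\alpha\nm{\Gamma\xi^i}\lesssim h_i\nm{\Gamma\xi^i}_{\Up^{-1}}\to0$. As $\Gamma$ is invertible, $z^i\to0$.

In the model, $\frac{\rm d}{{\rm d}s}(\Up^{1/2}z)=-J\Up^{1/2}z$. A component of $z$ with constant weight therefore equals $a\cos(s-s_*)$ for some $a>0$ and $s_*$. For either choice of $\theta_i^*$, the times $s(\theta_i^*)$ tend to infinity with spacing $O(\alpha)$. Take $c=a/2$.
\end{proof}

\begin{rem}\rm
This example shows that Theorem \ref{thm:main} is sharp. Take $\gamma=\rho=0$, $\phi_0=\psi_0=1$ and the intrinsic time. Each step multiplies $\zeta^2-2\alpha\zeta\eta+\eta^2$ by $1-\alpha^2$, while $\nm z$ is constant. Hence $E_z^i\ge(1-{\rm e}^{-\alpha s_i/2}-C\alpha)\nm{z^0}$. By \eqref{eq:sum} and its continuous analogue, $\Theta_iE_u^i=E_z^i+O(\alpha)$. So $E_u^i\asymp\alpha$ when $s_i\asymp1/\alpha$.
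\end{rem}

\subsection{Degenerate problems}
\begin{thm}\label{thm:slow}
Let $\gamma\rho=0$.
\begin{itemize}
\item[\rm(i)] If $\dim U<\infty$ and the saddle point is unique, then $\sup_iE_u^i\to0$ as $\alpha\to0$.
\item[\rm(ii)] Let $\omega(\alpha)>0$ tend to zero with $\alpha$. There is a problem with $\dim U=4$, $\nm K=1$, a unique saddle point and $C^\infty$ objectives with Lipschitz gradients, and there are initial data, such that
\[
\limsup_{\alpha\to0}\ \sup_iE_u^i/\omega(\alpha)=\infty.
\]
\end{itemize}
\end{thm}

For (ii), suppose $\rho=0$; the case $\gamma=0$ is the same with the primal variable and indices shifted by one. Add two uncoupled dual coordinates, with objective $\psi_0f$, to the problem of Theorem \ref{thm:false}. In these coordinates the model and the scheme are
\begin{equation}\label{eq:plane}
\begin{gathered}
(\theta y)'=\eta,\qquad\eta'=-\nabla f(y),\\
\Theta_iy^i-\Theta_{i-1}y^{i-1}=h_i\eta^i,\qquad\Delta\eta^i=-h_i\nabla f(y^i).
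\end{gathered}
\end{equation}
Fix any initial data. Let $\mathcal C$ be the set of nonnegative convex $C^\infty$ functions on $\R^2$ whose derivatives of each positive order are bounded. If $y$ and $\eta$ both lie in the convex set $\{f=0\}$ at some time, then $\eta$ remains constant and $y$ tends to it along a segment. We say that a continuous or discrete trajectory {\it settles at} $c$ if $y$ tends to an interior point $c$ of $\{f=0\}$. In that case $\eta=c$ eventually.

We build $f$ in stages, as is done for other purposes in \cite{AK,NNT}. One stage is provided by the following lemma, proved in Appendix \ref{app:B}.

\begin{lem}\label{lem:stage}
Suppose that the continuous trajectory of $f\in\mathcal C$ settles, and let $r_0>0$. There are $\Delta_*,\alpha_*>0$ with the following property. For every $\alpha\le\alpha_*$, $n\ge1$ and $\epsilon_*>0$ there is $\widetilde f\in\mathcal C$ such that
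\begin{itemize}
\item its derivatives of orders $1,\dots,n$ are bounded by $\epsilon_*$;
\item the set $\{f+\widetilde f=0\}$ has diameter at most $r_0$;
\item the continuous and discrete trajectories of $f+\widetilde f$ settle at points more than $\Delta_*$ apart.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
(i) By Lemma \ref{lem:apriori}, $u$ and $v^i$ are bounded, $\nm{H(u)}\lesssim\theta^{-1/2}$ and $\nm{H(v^i)}\lesssim\Theta_i^{-1/2}$. By compactness and uniqueness, $u(\Theta_i)$ and $v^i$ tend to $\widehat u$ as $\Theta_i\to\infty$, uniformly in $\alpha$. On bounded intervals, \eqref{eq:err} and Gronwall's inequality give an error $O(\alpha)$. Now use Lemma \ref{lem:clock}.

(ii) The trajectory of $f=0$ settles. Having chosen $f_1,\dots,f_{n-1}$, apply Lemma \ref{lem:stage} to their sum with $r_0=1/n$. Choose $\alpha_n\le\min\{\alpha_*,1/n\}$ with $n(\omega(\alpha_n)+\alpha_n)<\Delta_*$. We obtain $f_n$ and an index $i_n$ such that, for step size $\alpha_n$ and objective $f_1+\dots+f_n$,
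\begin{equation}\label{eq:far}
\nm{y^{i_n}-y(\Theta_{i_n})}>n\big(\omega(\alpha_n)+\alpha_n\big).
\end{equation}
This finite-time inequality persists when we add any function in $\mathcal C$ whose gradient is bounded by some $\delta_n>0$. At stage $n$ take $\epsilon_*=2^{-n}\min\{1,\delta_1,\dots,\delta_{n-1}\}$.

The zero sets of the partial sums are nested, compact and nonempty, and they shrink to a point. Hence $f=\sum_nf_n$ belongs to $\mathcal C$, has a unique minimizer, and satisfies \eqref{eq:far} for every $n$. Lemma \ref{lem:clock} completes the proof.
\end{proof}

\subsection{Resonance in the mixed case}
From now on $\chi$ is the $C^\infty$ convex function with $\chi=0$ on $(-\infty,0]$ and $\chi'(r)=\exp(-1/(40r))$ for $r>0$. Thus $\chi''>0$ on $(0,\infty)$, $\chi'\le1$, and $\chi'\ge0.9$ on $[1/4,\infty)$.

\begin{thm}\label{thm:res}
Let $\gamma=1/2$ and $\rho=0$. There is a problem on $\R\times\R^2$ with $C^\infty$ objectives and invertible $H'(\widehat u)$ such that, for suitable initial data and parameters, $\sup_iE_u^i/\alpha\to\infty$ as $\alpha\to0$.
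\end{thm}
\begin{proof}
Take a smooth cutoff $\varphi$ equal to $1$ for $\nm y\le0.6$ and to $0$ for $\nm y\ge0.8$. Let $G(x)=x^2/4$, $Kx=(2x,0)$ and
\[
F^*(y)=\frac{\varphi(y)\,y_2^2}{2(1-y_1)}+M\chi\big(\nm y-\tfrac12\big)+\chi(y_1+y_2-b),
\]
with $b>0$ chosen below. The first term is convex where $\nm y\le0.6$, and the second has a positive definite Hessian where $\nm y>1/2$. So $F^*$ is convex for large $M$. We have $\widehat u=0$ and $\det H'(0)=4$. Take $\psi_0=1$ and $\phi_0=\theta_0$. Then $\sigma=2\sqrt\theta$ is the intrinsic time up to a shift. Dots denote derivatives in $\sigma$.

\vskip0.1cm\noindent{\bf An unstable trajectory.} Without the last term of $F^*$, the model has, for $\sigma\ge20$, a solution with
\begin{equation}\label{eq:ref}
y_2=\eta_2=0,\qquad\eta_1=8\cos2\sigma,\qquad y_1=\frac{8\sin2\sigma}\sigma+\frac{4\cos2\sigma}{\sigma^2}.
\end{equation}
Indeed, $\nabla g$ vanishes along it, $\Up^{1/2}z$ rotates at frequency $2$, and $\frac{\rm d}{{\rm d}\sigma}(\sigma^2y_1)=2\sigma\eta_1$. A linear perturbation $(P,Q)$ of $(y_2,\eta_2)$ satisfies
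\begin{equation}\label{eq:PQ}
\dot P=\frac2\sigma(Q-P),\qquad\dot Q=-\frac{\sigma P}{2(1-y_1)}.
\end{equation}
So $W=\sigma^{3/2}P$ solves the resonant adiabatic oscillator equation (cf.\ \cite{HL})
\[
\ddot W+\big(1+8\sigma^{-1}\sin2\sigma+O(\sigma^{-2})\big)W=0.
\]
Write $(W,\dot W)=c_1(\cos\sigma,-\sin\sigma)+c_2(\sin\sigma,\cos\sigma)$. Then $\dot c=(\Pi(\sigma)/\sigma+O(\sigma^{-2}))c$, where $\Pi$ is periodic with mean $\bar\Pi=\diag(2,-2)$. Substitute $c=(I+\Pi_1/\sigma)\widetilde c$, where $\Pi_1$ is a periodic primitive of $\Pi-\bar\Pi$. The coefficient becomes $\bar\Pi/\sigma$ plus an integrable term. For such a system, Levinson's theorem \cite[Chapter 3, Theorem 8.1]{CL} gives a solution $\widetilde c=\sigma^2((1,0)+o(1))$. The corresponding $P=\sqrt\sigma(\cos\sigma+o(1))$ is unbounded.

Hence the solutions of \eqref{eq:PQ} with bounded $P$ form a space of dimension at most one, and a nontrivial $P$ has only countably many zeros. For a small regular value $b>0$ of $y_1$, let $\sigma_1>20$ be the last time at which $y_1=b$. Then $\dot y_1(\sigma_1)<0$. There are uncountably many such $b$, so we can choose one for which no nontrivial bounded $P$ vanishes at $\sigma_1$.

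For the full objective, \eqref{eq:ref} is still a solution on $[\sigma_1,\infty)$. Extend it backwards to $\sigma_0=\sigma_1-\epsilon$. This defines $\theta_0=\sigma_0^2/4$ and the initial data.

\vskip0.1cm\noindent{\bf The leading error term.} The scheme is a smooth consistent one-step method in $(u,z,\Phi,\Psi,\Theta)$. On bounded intervals its error is therefore $\alpha\,e_1(\sigma)+O(\alpha^2)$, where $e_1(\sigma_0)=0$ and $e_1$ solves the variational equation forced by the leading local error \cite[Theorem II.8.1]{HNW}. Let $(P,Q)$ now be the $(y_2,\eta_2)$ components of $e_1$. The relevant updates are
\begin{equation}\label{eq:upd}
y_2^{i+1}-y_2^i=\lambda_{i+1}(\eta_2^{i+1}-y_2^i),\qquad\eta_2^{i+1}-\eta_2^i=-\alpha\sqrt{\Phi_{i+1}}\,\partial_2F^*(y^{i+1}).
\end{equation}
For $\sigma\ge\sigma_1$ their $\alpha^2$ terms give exactly \eqref{eq:PQ}.

On $[\sigma_0,\sigma_1]$, the function $r=y_1+y_2-b$ decreases to zero with speed bounded below. Put $c_0=\chi'(r(\sigma_0))>0$. With constants independent of $\epsilon$, we have on this interval
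\[
\int_{\sigma_0}^{\sigma_1}\chi''(r)\dd\sigma\lesssim c_0,\quad|y_2|+|\eta_2|\lesssim\epsilon c_0,\quad|\dot\eta_2|+|\ddot y_2|\lesssim c_0,\quad\nm{e_1}\lesssim\epsilon.
\]
The $\alpha^2$ terms of \eqref{eq:upd} now give
\[
\dot P=O(|P|+|Q|+c_0),\qquad\dot Q=\tfrac12\ddot\eta_2+O\big(|P|+\epsilon c_0+\epsilon\chi''(r)\big).
\]
Integration yields $Q=O(c_0)$, $P=O(\epsilon c_0)$ and
\[
Q(\sigma_1)=-\tfrac12\dot\eta_2(\sigma_0)+O(\epsilon c_0)=\big(\sigma_1/4+O(\epsilon)\big)c_0.
\]
Thus the direction of $(P,Q)(\sigma_1)$ tends to $(0,1)$ as $\epsilon\to0$. By the choice of $\sigma_1$, $P$ is unbounded for a small fixed $\epsilon$. Since $y_2=0$ after $\sigma_1$, for either choice of $\theta_i^*$ we get $\liminf_{\alpha\to0}\sup_iE_u^i/\alpha\ge|P(\sigma)|$ for every $\sigma>\sigma_1$.
\end{proof}

\section{Concluding Remarks}\label{sec:con}
In the strongly convex case, the model of \cite{Luo} approximates the whole state of IC-PDPS to first order for all time. Otherwise the scheme can damp an oscillation of $z$ that the model preserves. The iterates are averages of $z$, and under (Q) or (N) they retain first-order accuracy. Two questions are not settled here.

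\vskip0.1cm\noindent{\bf Several saddle points.} For nonquadratic problems with more than one saddle point, we do not know whether $\sup_iE_u^i$ must tend to zero.

\vskip0.1cm\noindent{\bf Analytic objectives.} The objective in Theorem \ref{thm:slow} is assembled from flat functions. It remains open whether analyticity implies $\sup_iE_u^i=O(\alpha)$ in the finite-dimensional convex case.

\appendix
\section{Missing Proofs in Section \ref{sec:time}}\label{app:A}
\subsection{Proof of Lemma \ref{lem:apriori}}
Let $\mathcal D(w)=\dual{\nabla g(w),w}-g(w)\ge0$, and define $\mathcal D_1,\mathcal D_2$ from $g_1,g_2$ in the same way. On bounded sets,
\begin{equation}\label{eq:coco}
\nm{\nabla g(w)}^2\lesssim g(w),\qquad\nm{\nabla g(w)}^2\lesssim\mathcal D(w).
\end{equation}
Indeed, let $\nm w\le r$, let $L>0$ bound the Hessian on the ball of radius $2r$, and put $a=\nabla g(w)/L$. Then $0\le g(w-a)\le g(w)-\frac L2\nm a^2$. By convexity, $\mathcal D(w)\ge\dual{\nabla g(w),a}-g(a)\ge\frac L2\nm a^2$.

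\vskip0.1cm\noindent{\bf Dissipation.} From \eqref{eq:ode2} we get $\mathcal E'=-\mathcal D(u)$. For the scheme, put $\Theta_{-1}=\theta_0-h_0>0$ and
\[
M_i=\begin{pmatrix}\Phi_iI&-h_iK^*\\-h_iK&\Psi_{i+1}I\end{pmatrix},\qquad\mathcal E_i=\Theta_{i-1}g_1(x^i)+\Theta_ig_2(y^i)+\tfrac12\nm{z^i}_{M_i}^2.
\]
If $\alpha\nm K\le1/2$, then $M_i\ge\frac12\Up_i$. With $W_i=\diag(h_iI,h_{i+1}I)$, \eqref{eq:scheme} and \eqref{eq:para} give
\[
M_i\Delta z^{i+1}=-W_i\big[\Gamma z^{i+1}+\nabla g(u^{i+1})\big],\qquad M_{i+1}-M_i=W_i\Gamma+(W_i\Gamma)^*.
\]
Since $h_i\zeta^{i+1}=h_ix^{i+1}+\Theta_{i-1}\Delta x^{i+1}$, convexity implies
\[
h_i\dual{\nabla g_1(x^{i+1}),\zeta^{i+1}}\ge\Theta_ig_1(x^{i+1})-\Theta_{i-1}g_1(x^i)+h_i\mathcal D_1(x^{i+1}),
\]
and similarly for $g_2$. Testing with $z^{i+1}$, we obtain
\[
\mathcal E_{i+1}+\tfrac12\nm{\Delta z^{i+1}}_{M_i}^2+h_i\mathcal D_1(x^{i+1})+h_{i+1}\mathcal D_2(y^{i+1})\le\mathcal E_i.
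\]
This bounds $\nm z_\Up$, $\nm{\xi^i}_\Up$, $\theta g(u)$, $\Theta_ig(v^i)$ and $\sum\nm{\Delta\xi^i}_\Up^2$. The averaging formulas
\[
\theta u=\theta_0u^0+\int_{\theta_0}^\theta z\dd\vartheta,\qquad\Theta_iv^i=\theta_0v^0+\sum_{j=1}^ih_j\xi^j
\]
then bound $\nm u_\Up$ and $\nm{v^i}_\Up$, componentwise. In particular the solution is global. By \eqref{eq:coco}, the gradients are $O(\theta^{-1/2})$ and satisfy the stated square-integrability bounds.

\vskip0.1cm\noindent{\bf Increments.} The bounds on $u'$, $z'$ and $\Delta v^i$ follow from \eqref{eq:weights}, \eqref{eq:ode2} and \eqref{eq:stag}. In the same way, the primal equation of \eqref{eq:scheme} gives $\sqrt{\Phi_i}\nm{\Delta\zeta^{i+1}}\lesssim\alpha$ for $i\ge0$. Together with $\lambda_0\lesssim\alpha$, this also bounds the initial errors. The inequality
\[
\nm{k^i}_{\Up_i^{-1}}\le\alpha\nm K\sqrt{\Phi_i}\,\nm{\Delta\zeta^{i+1}}
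\]
gives both bounds on $k^i$. Then \eqref{eq:stag} gives $\nm{\Delta\xi^i}_\Up\lesssim\alpha$.

\vskip0.1cm\noindent{\bf Residuals.} We have $(\theta\Gamma^*u-\Up z)'=\nabla g(u)$. Since $\Up_{j+1}-\Up_j=2h_jD$, summing \eqref{eq:stag} gives the discrete counterpart
\begin{equation}\label{eq:sum}
\Gamma^*(\Theta_iv^i-\theta_0v^0)=\Up_{i+1}\xi^i-\Up_1\xi^0+k^i-k^0+\sum_{j=1}^ih_j\nabla g(v^j).
\end{equation}
Thus $\nm{\Gamma^*u}\lesssim\theta^{-1/2}$. Also $\nm{Du}\lesssim\theta^{-1/2}$, and $H=\nabla g+2D-\Gamma^*$, so $\nm{H(u)}\lesssim\theta^{-1/2}$. In the convex case the same identity gives $\nm{Ju}\lesssim\theta^{-1}(1+\int_{\theta_0}^\theta\nm{\nabla g(u)})$, which is square integrable by Hardy's inequality. The discrete statements follow identically from \eqref{eq:sum}; in the convex case $h_j$ is constant and the discrete Hardy inequality applies.\qed

\subsection{Proof of Lemma \ref{lem:clock}}
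By \eqref{eq:shift}, $\int_{I_j}m^{-1}\dd\theta=\alpha(1+O(\alpha))$, so $s(\Theta_i)=s_i(1+O(\alpha))$. For the rescaled time, $\ln(\Theta_i/\theta_0)=-\sum_{j=1}^i\ln(1-\lambda_j)$ gives
\[
|\ln(\theta_i^*/\Theta_i)|\lesssim\alpha+\sum_{j\le i}\lambda_j^2.
\]
As ${\rm d}s/{\rm d}t=\theta/m$, the first claim follows from \eqref{eq:s} and \eqref{eq:lam2}.

If $\gamma\rho=0$, then $\nm{{\rm d}u/{\rm d}s}=m\nm{z-u}/\theta\lesssim1/(1+s)$ and $\nm{{\rm d}z/{\rm d}s}\lesssim1$. If $\gamma\rho>0$, both speeds are $O({\rm e}^{-\sqrt{\gamma\rho}\,s})$ by Lemma \ref{lem:apriori}. Integrate between $s(\Theta_i)$ and $s(\theta_i^*)$, and use $\sqrt{\Theta_i}\nm{u^i-v^i}+\nm{z^i-\xi^i}_\Up\lesssim\alpha$.\qed

\section{Missing Proofs in Section \ref{sec:sharp}}\label{app:B}
\subsection{Slow perturbations}
For $f_1\in\mathcal C$, the {\it motion from rest at} $a$ is the solution of
\[
\mathsf y(\tau)=\frac1\tau\int_0^\tau\mathsf z,\qquad\mathsf z(\tau)=a-\int_0^\tau\nabla f_1(\mathsf y).
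\]
It exists and is unique by Picard iteration. If $f_1(\widehat y)=0$, then $\tau f_1(\mathsf y)+\frac12\nm{\mathsf z-\widehat y}^2$ is nonincreasing. So $\mathsf y$ and $\mathsf z$ stay within $\nm{a-\widehat y}$ of $\widehat y$. Replacing $f_1$ by $r^2f_1(\cdot/r)$ scales all motions by $r$, which lets us choose the unit of length.

\begin{lem}\label{lem:slowpert}
Let $f,f_1\in\mathcal C$, with $f=0$ on an open disc $B$. Suppose that the trajectory $(y,\eta)$ of $f$, continuous or discrete with fixed $\alpha$, settles at $a\in B$. Suppose also that the motion $\mathsf y$ from rest at $a$ stays in $B$. Then the trajectory of $f+\epsilon f_1$ satisfies, as $\epsilon\to0$,
\[
y_\epsilon(\theta)=y(\theta)+\mathsf y(\epsilon\theta)-a+o(1),\qquad\eta_\epsilon(\theta)=\eta(\theta)+\mathsf z(\epsilon\theta)-a+o(1),
\]
uniformly for $\epsilon\theta$ in a bounded set (at grid points in the discrete case).
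\end{lem}
\begin{proof}
Given $\delta>0$, fix $\theta_1$ after which $\eta=a$ and $\nm{y-a}\le\delta$. Up to $\theta_1$ the claim is continuous dependence. After $\theta_1$, drop $f$ and use the time $\tau=\epsilon\theta$. The trajectory then solves the same equations as $(\mathsf y,\mathsf z)$, with data at $\tau=\epsilon\theta_1$ that differ by at most $\delta+o(1)$. In the discrete case the integrals are Riemann sums with mesh $\epsilon h_i\lesssim\sqrt\epsilon$.

The position error is an average of its initial value and the errors in $\eta$, up to $o(1)$. Gronwall's inequality for the running maximum therefore bounds both errors by $C\delta+o(1)$. For small $\delta$ the trajectory stays in $B$, so dropping $f$ changed nothing. Finally let $\delta\to0$.
\end{proof}

We will use the {\it ramp} $f_1=\chi(1-y_1)$, started from rest at $y_1=0$. Here $0\le\mathsf z_1'\le1$, so $\mathsf y_1\le\tau/2$, and $\mathsf y_1'>0$. For $\tau\le3/2$ we have $\mathsf z_1'\ge0.9$, so $\mathsf z_1(3/2)>1$. Also $\mathsf z_1\le2$ by the bound above. Hence $\mathsf y_1$ crosses $1$ at a finite time $\tau_*$, after which $\mathsf z_1$ equals a constant $\ell\in(1,2]$.

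\subsection{Proof of Lemma \ref{lem:stage}}
Let the continuous trajectory settle at $c$. Choose $r\le r_0/6$ such that $f=0$ on the disc of radius $10r$ about $c$, and put $r'=(\ell-1)r/10$. By finite-time convergence, for small $\alpha$ the discrete trajectory settles at a point $d$, and $d\to c$ as $\alpha\to0$. Fix such an $\alpha$. We first make $c$ and $d$ different, and then separate them by a fixed distance.

\vskip0.1cm\noindent{\bf Making the limits different.} Skip this step if $d\ne c$. Otherwise take $c$ as the origin and $r$ as the unit. Choose a unit vector $e$ which is none of the iterates $y^i$. Let $f_1=\chi(\nm{y-3e}-2)$. This function vanishes on a closed disc $B_1$, and outside $B_1$ it is positive with a positive definite Hessian. Its motion from rest at $0$ is the ramp motion in the direction $e$. By Lemma \ref{lem:slowpert}, for small $\epsilon$ both trajectories of $f+\epsilon f_1$ settle arbitrarily near $\ell e$.

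Let $y_\epsilon^N$ be the last iterate outside $B_1$. Lemma \ref{lem:slowpert} gives $\epsilon\Theta_N\to\tau_*$ and $y_\epsilon^N\to e$. We claim that $y_\epsilon^N$ differs from all earlier iterates when $\epsilon$ is small. Suppose that $y_\epsilon^j=y_\epsilon^N$ with $j<N$ along a sequence $\epsilon\to0$. The choice of $e$ forces $j\to\infty$. Then $\mathsf y(\epsilon\Theta_j)\to e$, so $\epsilon\Theta_j\to\tau_*$. But for $\epsilon\Theta_i$ near $\tau_*$ we have $\dual{\eta_\epsilon^i-y_\epsilon^i,e}>0$, so $\dual{y_\epsilon^i,e}$ is strictly increasing there. This proves the claim. Fix $\epsilon$.

Take a smooth $\varphi$ supported in the unit disc with $\nabla\varphi(0)=e$, and put $\varphi_\delta=\delta\varphi((\cdot-y_\epsilon^N)/\delta)$. For small $\delta$, its support misses $B_1$ and all other iterates. For $|t|$ small in terms of $\delta$, the function $\epsilon f_1+t\varphi_\delta$ belongs to $\mathcal C$. After adding it to $f$, the two trajectories settle at points $c(t)$ and $d(t)$. These are values of $\eta$ at fixed finite times, so they are differentiable in $t$.

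The iterates before $N$ do not depend on $t$, and the Hessian vanishes at all iterates after $N$. Hence \eqref{eq:plane} gives
\[
d'(0)=-h_N\big(I+h_N\lambda_N\epsilon\nabla^2f_1(y_\epsilon^N)\big)^{-1}e\ne0,
\]
independently of $\delta$. By the variational equation, $\nm{c'(0)}$ is at most a constant, independent of $\delta$, times the time that $y_\epsilon(\theta)$ spends within $\delta$ of $y_\epsilon^N$. This time tends to zero with $\delta$, because $y_\epsilon(\theta)=y_\epsilon^N$ holds only finitely often. Indeed, at an accumulation point we would have $y_\epsilon'=y_\epsilon''=0$, which contradicts $\nabla f_1(y_\epsilon^N)\ne0$. Thus $c(t)\ne d(t)$ for small $\delta$ and small $t\ne0$.

We may therefore assume, after an arbitrarily small addition to $f$, that $c\ne d$, that $\nm{c-d}/r'$ is as small as we wish, and that $f$ vanishes within $5r'$ of their midpoint.

\vskip0.1cm\noindent{\bf Separating the limits.} Take $r'$ as the unit, and choose coordinates in which $c,d=(0,\pm\delta)$ with $\delta>0$ small. Put $b=(1+\ell)/2$, $n_\pm=(\cos\frac\pi{12},\pm\sin\frac\pi{12})$ and
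\[
f_2(y)=\chi(1-y_1)+\sum_\pm\chi\big(\dual{n_\pm,y-(b,0)}/\nu\big),\qquad\nu>0.
\]
The zero set of $f_2$ is a triangle with apex $(b,0)$ and base on $y_1=1$. The triangle and the motions from rest at $(0,\pm\delta)$ lie within distance $3$ of the origin.

The motion from $(0,\delta)$ is the ramp motion until it reaches the upper side, at the point $(b-\delta\tan\frac\pi{12},\delta)$ and at a time $\tau_2$ independent of $\nu$. This point lies on neither of the other sides. At that time $\mathsf z-\mathsf y=(b-1+O(\delta),0)$.

The motion satisfies $\tau\mathsf y''+2\mathsf y'+\nabla f_2(\mathsf y)=0$. Set $\tau=\tau_2+\nu\sigma$ and $\dual{n_+,\mathsf y-(b,0)}=\nu\,\Xi(\sigma)$. Near the point of contact,
\[
(\tau_2+\nu\sigma)\Xi''+2\nu\,\Xi'+\chi'(\Xi)=0,\qquad\Xi(0)=0,
\]
and $\Xi'(0)>0$ is independent of $\nu$. For $\nu=0$, conservation of energy shows that $\Xi$ returns to zero in finite time with the opposite derivative. So, as $\nu\to0$, the motion reenters the triangle after a time $O(\nu)$. The tangential component of $\mathsf z$ is unchanged, and $\mathsf z-\mathsf y=\tau\mathsf y'$ is reflected in the upper side up to $o(1)$. At reentry,
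\[
\mathsf z=(b,0)-(b-1)\big(\tfrac{\sqrt3}2,\tfrac12\big)+O(\delta)+o(1).
\]
This is an interior point of the triangle, so the motion settles there. The motion from $(0,-\delta)$ is its mirror image. The two limits are thus $b-1+O(\delta)+o(1)$ apart.

Fix a small $\nu$ and apply Lemma \ref{lem:slowpert} to both trajectories of $f+\epsilon f_2$, with a new, arbitrarily small $\epsilon$. In the original units they settle more than $\Delta_*=(b-1)r'/2$ apart, and the zero set has diameter at most $6r'\le r_0$. The number $\Delta_*$ is independent of $\alpha$, $n$ and $\epsilon_*$.\qed

\end{document}
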